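\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RR}{\mathbb{R}}
\begin{document}

\title{An Alphabet-Size Threshold for Perfectly Secret Keys against a Silent Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The starting point of this work is a private key of Ye and Narayan (2005) which leaks exactly nothing to a third terminal, provided that this terminal publishes its observations. We ask when such a key exists if the third terminal stays silent. Let the two legitimate terminals observe $q$-ary symbols and the eavesdropper $r$-ary symbols. For $r\leq 2q-3$ and almost every source, we construct a key of positive rate with exactly zero leakage and exponentially small disagreement probability. For $r\geq 2q-1$ and almost every source, no protocol yields even one such key bit. The remaining value $r=2q-2$ is settled only in part. Under the usual, asymptotic notion of secrecy, we show that almost every source with legitimate alphabets of sizes $q_1,q_2\geq2$ has positive secret key capacity if $r\leq q_1+q_2-3$. The rates obtained are not claimed to be optimal.
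\end{abstract}

\section{Introduction}

Terminals with correlated observations can turn them into a secret key by public discussion \cite{Mau93,AhlCsi93,CsiNar04}. Let terminals 1, 2 and 3 observe ${\bf X}$, ${\bf Y}$ and ${\bf Z}$, which are $n$ i.i.d. repetitions of random variables (rvs) $X$, $Y$ and $Z$. After public communication ${\bf F}$, terminals 1 and 2 form keys $K_1$ and $K_2$, which should agree and be concealed from terminal 3. Two versions of this problem concern us.

\noindent (i) {\it Terminal 3 cooperates.} It can publish ${\bf Z}$, and the largest rate of a private key (PK) is then $I(X\wedge Y|Z)$ \cite{AhlCsi93,CsiNar04}. For a binary source, Ye and Narayan \cite[Theorem 4]{YeNar05} approached this rate with a key that has an exponentially small disagreement probability and satisfies
\begin{equation}\label{perfect}
I(K_1\wedge {\bf Z},{\bf F})=0,\qquad H(K_1)=\log|{\cal K}|
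\end{equation}
exactly, where ${\cal K}$ is its range. We call a key satisfying (\ref{perfect}) {\it perfect}. Used as a one-time pad by terminal 1, it gives perfect secrecy in Shannon's sense. The construction depends on terminal 1 knowing ${\bf Z}$.

\noindent (ii) {\it Terminal 3 is a silent eavesdropper.} The secret key (SK) capacity $C_W$ of this model, defined with asymptotically negligible leakage, is unknown in general, and even its positivity is poorly understood. Maurer \cite{Mau93} and Maurer and Wolf \cite{MauWol99} proved positivity for particular families by means of repetition codes. Orlitsky and Wigderson \cite{OrlWig93} and Gohari, G\"unl\"u and Kramer \cite{GohGun20} showed that $C_W>0$ is equivalent to an inequality holding at some block length, with no bound on that length. Recently, Pauwels, Gisin and Renner \cite{PauGis26} showed that positive intrinsic information does not suffice.

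Less is known about perfect keys in model (ii). Hayashi, Tyagi and Watanabe \cite[Section II]{HayTya16} showed that leakage can always be traded for disagreement if the key is a virtual rv, held by neither terminal. They left open whether this can be done for a terminal's own key, as in (\ref{perfect}). One case is easy. If $Z$ has fewer values than $X$, the matrix $P_{XZ}$ has a null vector, and terminal 1 can generate a bit that depends on $X$ but is independent of $Z$. This observation is familiar from work on weak independence and perfect privacy \cite{BerYeu89,CalMak15,RasGun21}. It fails for almost every source once $Z$ has as many values as $X$.

We show that interaction nearly doubles the eavesdropper alphabet that can be defeated, and that for perfect keys it can do no more. Let $X$ and $Y$ take $q$ values each, and let $Z$ take $r$ values.

$\bullet$ If $r\leq 2q-3$, almost every source yields perfect keys at a positive rate, with two messages (Theorem 1). With further messages, the same holds for any number of $q$-ary terminals (Theorem 4).

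$\bullet$ If $r\geq 2q-1$, then for almost every source, a perfect $K_1$ is necessarily independent of $K_2$ (Theorem 2). At $r=2q-2$, perfect keys exist on an open set of sources; for $q\leq3$ they fail to exist on another open set.

$\bullet$ For arbitrary alphabet sizes $q_1,q_2\geq 2$ at the terminals, $C_W=0$ forces a symmetry identity on the source. Consequently, $C_W>0$ for almost every source if $r\leq q_1+q_2-3$ (Theorem 3).

The positive results assume nothing about the quality of the observations. They cover sources in which $X$ and $Y$ are far better correlated with $Z$ than with each other, and sources arbitrarily close to a Markov chain $X-Z-Y$. To our knowledge, such statements were available only in the null vector range $r<\max(q_1,q_2)$.

The main construction is as follows. Terminal 1 evaluates a complex antisymmetric function of $q-1$ samples. By discarding blocks at random, terminal 2 can rotate the phase of the eavesdropper's conditional expectation of this function. Over many blocks, it rotates the phase by $+\pi/2$ or $-\pi/2$ and keeps the sign to itself, so that the expectation cancels exactly. The two terminals are left with correlated bits, and Wyner's Slepian-Wolf (SW) code \cite{Wyn74} finishes the task as in Model 1 of \cite{YeNar05}.

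Several ingredients are borrowed. The use of antisymmetric functions was suggested by the Koszul flattenings of \cite{LanOtt15}. The impossibility proof adapts the genericity argument of Cubitt, Chen and Harrow \cite{CubChe11} for zero-error quantum communication, with polynomial multiplication as the example (cf. \cite{Par04}). The last step in Theorem 3 is Maurer's repetition protocol \cite{Mau93}.

\section{Preliminaries}

Let $(X,Y,Z)$ have probability mass function (pmf) $P$ on ${\cal X}\times{\cal Y}\times{\cal Z}$, with alphabet sizes $q_1\geq2$, $q_2\geq2$ and $r\geq1$. Terminals 1 and 2 know $P$ and have independent local randomness. They exchange any finite number of public messages from finite sets, denoted collectively by ${\bf F}$. Each then computes its key, with values in a finite set ${\cal K}$, from its observation, its local randomness and ${\bf F}$. Terminal 3 sends nothing. Logarithms are to base 2, and $h_b$ is the binary entropy function.

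{\bf Definition 1}: A rate $R$ is {\it achievable} if, for some sequence of protocols, $\liminf\frac1nH(K_1)\geq R$, while $\Pr(K_1\neq K_2)$, $\frac1nI(K_1\wedge{\bf Z},{\bf F})$ and $\frac1n[\log|{\cal K}|-H(K_1)]$ tend to zero. The supremum of achievable rates is $C_W$. The supremum under the further requirement (\ref{perfect}) is $C_0$. Clearly, $C_0\leq C_W$.

``Almost every'' refers to Lebesgue measure on the simplex of pmfs. A property holds {\it generically} if it holds for all $P$ outside the zero set of some nonzero homogeneous polynomial in the entries of $P$. It then holds on an open dense set of full measure. To show that such a polynomial is nonzero, we may evaluate it at any real array $P$, not necessarily a pmf.

For complex functions $g$ on ${\cal X}^\nu$ and $w$ on ${\cal Y}^\nu$, $\nu\geq1$, put
\begin{align*}
T(g,w)({\bf z})&=\sum_{{\bf x},{\bf y}}g({\bf x})w({\bf y})P^\nu({\bf x},{\bf y},{\bf z}),\\
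\phi_g({\bf y})&=\sum_{\bf x}g({\bf x})P_{XY}^\nu({\bf x},{\bf y}).
\end{align*}
The map $T$ is bilinear. With $\otimes$ denoting the product of functions of disjoint blocks,
\begin{equation}\label{mult}
T(g\otimes g',w\otimes w')=T(g,w)\otimes T(g',w'),
\end{equation}
and likewise $\phi_{g\otimes g'}=\phi_g\otimes\phi_{g'}$. For $\nu=1$, specifying the array $P$ is the same as specifying the vectors $T(g,w)\in\RR^r$ as $g$ and $w$ run over bases of $\RR^{\cal X}$ and $\RR^{\cal Y}$.

{\bf Definition 2}: A real function $g$ on ${\cal X}^\nu$ and a strictly positive function $w$ on ${\cal Y}^\nu$ form a {\it null pair of length $\nu$} if $T(g,w)=0$ and $\phi_g\neq0$.

Our keys are built from null pairs and the following codes.

{\bf Lemma 1} \cite{Eli55,Wyn74}: Let $0<p<\frac12$ and $0<R'<1-h_b(p)$. There is $\eta'>0$ such that, for all large $N$, some binary linear code of length $N$ and dimension at least $NR'$ has the following property: an i.i.d. Bernoulli($p$) vector can be recovered from its syndrome, except with probability at most $2^{-N\eta'}$.

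The impossibility results for perfect keys rest on the next lemma, which is proved in Section IV.

{\bf Lemma 2}: Fix $n$. Suppose that $T(g,w)\neq0$ for every nonzero real $g$ on ${\cal X}^n$ and every nonzero nonnegative $w$ on ${\cal Y}^n$. Then, for every protocol using $n$ samples, $I(K_1\wedge{\bf Z},{\bf F})=0$ implies $I(K_1\wedge K_2)=0$.

\section{Main Results}

\noindent{\bf MODEL 1:} {\it Let $q_1=q_2=q$ and $r\leq2q-3$. Terminals 1 and 2 seek a perfect key of positive rate.}

Put $k=q-1$, ${\cal X}={\cal Y}=\{0,\ldots,k\}$ and ${\cal Z}=\{1,\ldots,r\}$. For $\beta\in\RR^{\cal Y}$, let $A(\beta)$ be the $r\times q$ matrix with entries
\[
A(\beta)_{z,x}=\sum_y\beta_yP(x,y,z).
\]
For $s\in\{0,1\}$ and a $k$-element set $S\subset{\cal Z}$, let $D_{s,S}(\beta)$ be the minor of $A(\beta)$ on the rows $S$ and the columns $s,\ldots,s+k-1$. It is a homogeneous polynomial of degree $k$ in $\beta$. The scheme applies under the following condition.

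\smallskip
\noindent{\bf (G)} {\it The $q\times q$ matrix $P_{XY}$ is nonsingular, and the $2\binom rk$ polynomials $D_{s,S}$ are linearly independent.}
\smallskip

\noindent The second requirement is void if $r<k$.

\noindent{\it (i) Choice of a null pair}: For $s\in\{0,1\}$, define on ${\cal X}^k$
\[
G_s(x_1,\ldots,x_k)=\det\big[{\bf 1}\{x_t=j\}\big]_{1\leq t\leq k,\ s\leq j\leq s+k-1},
\]
and let $G=G_0+\ii G_1$, where $\ii=\sqrt{-1}$. Solve the linear system
\begin{equation}\label{rot}
T(G,B)=\ii\,T(G,1)
\end{equation}
for a {\it real} function $B$ on ${\cal Y}^k$; we shall see that (G) makes this possible. Take $m\geq2$ so large that $\tau=\tan\frac{\pi}{2m}$ satisfies $\tau\max|B|<1$, and set
\begin{equation}\label{filter}
w=(1+\tau B)^{\otimes m}+(1-\tau B)^{\otimes m}.
\end{equation}
Let $g$ be the real or the imaginary part of $G^{\otimes m}$, chosen so that $\phi_g\neq0$. Then $(g,w)$ will be a null pair of length $\nu=km$.

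\noindent{\it (ii) Filtering}: Rescale the null pair so that $|g|\leq\frac12$ and $w\leq1$. Split the samples into $\lfloor n/\nu\rfloor$ blocks of length $\nu$, to be treated independently. In a block with observations ${\bf x}$ and ${\bf y}$, terminal 1 draws a bit $U$, equal to 0 with probability $\frac12(1+g({\bf x}))$. Terminal 2 sets $V=0$ if $\phi_g({\bf y})\geq0$ and $V=1$ otherwise, and {\it accepts} the block with probability $w({\bf y})$. Terminal 2 then announces which blocks it has accepted.

Let $\alpha>0$ be the probability of accepting a block, and let $p=\Pr(U\neq V|\mbox{accept})$. Put $N=\lfloor\alpha n/(2\nu)\rfloor$. Let ${\bf U}$ and ${\bf V}$ be the bits of the first $N$ accepted blocks.

\noindent{\it (iii) SW data compression and key construction}: Take a code from Lemma 1 for this $p$ and $N$, and fix a standard array for it. Terminal 1 sends the syndrome of ${\bf U}$. Terminal 2 adds the syndrome of ${\bf V}$, estimates ${\bf U}\oplus{\bf V}$, and so obtains an estimate $\hat{\bf U}$. As in \cite{YeNar05}, $K_1$ and $K_2$ are the column indices of ${\bf U}$ and $\hat{\bf U}$ in the array. If fewer than $N$ blocks were accepted, each terminal instead draws a uniform key from fresh local randomness.

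\noindent{\it (iv) Key criteria}: The scheme succeeds for almost every source.

{\bf Theorem 1}: Let $q_1=q_2=q$ and $r\leq2q-3$.

(a) Condition (G) holds generically.

(b) If $P$ satisfies (G), there are $R,\eta>0$, depending on $P$, such that for all large $n$,
\[
\Pr(K_1\neq K_2)<2^{-n\eta};
\]
\[
I(K_1\wedge{\bf Z},{\bf F})=0;
\]
\[
H(K_1)=\log|{\cal K}|\geq nR.
\]
In particular, $C_0>0$ for almost every $P$.

{\it Remark}: Let $q\leq r\leq2q-3$. Generically $P_{XZ}$ has rank $q$, so that $T(g,1)\neq0$ for all $g\neq0$. The proof of Lemma 2 then shows that terminal 2 must speak.

The exceptional set cannot be removed either. Take a strictly positive Markov chain $X-Z-Y$ with $P_{XZ}$ of rank $q$. Here $T(g,w)=T(g,1)\cdot E[w({\bf Y})|{\bf Z}]$, so Lemma 2 applies for every $n$. By compactness, for each fixed $n$ it applies throughout a neighborhood of this source. Hence the number of samples needed is unbounded over the sources satisfying (G).

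\medskip
\noindent{\bf MODEL 2:} {\it Let $q_1=q_2=q$ and $r\geq2q-2$. Terminals 1 and 2 again seek a perfect key.}

Two more letters for the eavesdropper reverse the conclusion of Theorem 1, however weakly $Z$ depends on $(X,Y)$.

{\bf Theorem 2}: Let $q_1=q_2=q$.

(a) If $r\geq2q-1$, then almost every $P$ has the following property. For every $n$ and every protocol,
\[
I(K_1\wedge{\bf Z},{\bf F})=0\quad\mbox{implies}\quad I(K_1\wedge K_2)=0.
\]
In particular, $C_0=0$ for almost every $P$.

(b) If $r=2q-2$, then $C_0>0$ on a nonempty open set of sources.

(c) If $r=2q-2$ and $q\leq3$, then $C_0=0$ on a nonempty open set of sources.

{\it Remark}: By (b), the bound $2q-1$ is the best possible for every $q$. By (c), the bound $2q-3$ of Theorem 1 is the best possible for $q\leq3$. For $q\geq4$ and $r=2q-2$, we do not know whether the sources with $C_0=0$ have positive measure.

Since $C_W>0$ on the open set where $I(X\wedge Y)>I(X\wedge Z)$, part (a) also shows that the conversion in \cite{HayTya16} does not extend to a terminal's own key.

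\medskip
\noindent{\bf MODEL 3:} {\it Let the alphabet sizes be arbitrary. Terminals 1 and 2 seek an SK of positive rate in the ordinary sense of Definition 1.}

Call functions $g$ on ${\cal X}^\nu$ and $h$ on ${\cal Y}^\nu$ {\it matched} if $T(g,1)=T(1,h)$, that is, if $E[g({\bf X})|{\bf Z}]=E[h({\bf Y})|{\bf Z}]$. The scheme applies when two real matched pairs $(g_1,h_1)$ and $(g_2,h_2)$ of length one violate the identity
\begin{equation}\label{recip}
E[g_1(X)h_2(Y)]=E[g_2(X)h_1(Y)].
\end{equation}

\noindent{\it (i) Sign reversal}: Put $\tilde g=g_1+\ii g_2$ and $\tilde h=h_1+\ii h_2$. The failure of (\ref{recip}) says that
\[
\gamma=E\big[\tilde g(X)\overline{\tilde h(Y)}\big]
\]
is not real. Let $m$ be the least integer with $m|\arg\gamma|>\pi/2$, where $0<|\arg\gamma|<\pi$. Then ${\rm Re}\,\gamma^m<0$. By (\ref{mult}), $\tilde g^{\otimes m}$ and $\tilde h^{\otimes m}$ are matched, and hence so are their real parts and their imaginary parts. The values of $E[gh]$ for these two real pairs add up to ${\rm Re}\,\gamma^m$. Select a pair $(g,h)$ with $E[gh]<0$, and multiply both functions by one positive constant so that $|g|,|h|\leq1$.

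On a block of length $m$, terminal 1 draws a bit $U$, equal to 0 with probability $\frac12(1+g({\bf x}))$. Terminal 2 draws a bit $V$, equal to 0 with probability $\frac12(1-h({\bf y}))$.

\noindent{\it (ii) SK construction} \cite{Mau93}: In each group of $L$ blocks, terminal 1 announces $U_1\oplus U_j$ for $2\leq j\leq L$. Terminal 2 publicly accepts the group if these bits equal $V_1\oplus V_j$ for all $j$. A one-way SK scheme is then applied to the bits $U_1$, $V_1$ of the accepted groups.

\noindent{\it (iii) SK criteria}: For large $L$ the resulting rate is positive, and we obtain the following.

{\bf Theorem 3}: (a) If $C_W=0$, then (\ref{recip}) holds for all real matched pairs of length one.

(b) If $r\leq q_1+q_2-3$, then $C_W>0$ generically.

(c) If $r\geq(q_1-1)(q_2-1)+1$, then $C_W=0$ on a nonempty open set of sources.

{\it Remark}: Parts (b) and (c) are complementary when one terminal is binary. Otherwise they leave a range of $r$ which we do not resolve.

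For an additive noise example, let $Z$ be uniform on $\mathbb{Z}_q$ with $q\geq3$, and let $X=Z+N_1$, $Y=Z+N_2$, with $(N_1,N_2)$ independent of $Z$. Put $\chi(x)=e^{2\pi\ii x/q}$ and suppose that $c_j=E\chi(N_j)\neq0$ for $j=1,2$. Then $\chi/c_1$ and $\chi/c_2$ are matched. So $C_W>0$ whenever $E\chi(N_1-N_2)/(c_1\overline{c_2})$ is not real, however close the noises are to being independent.

\medskip
\noindent{\bf MODEL 4:} {\it Let $d\geq2$ terminals observe i.i.d. repetitions of $q$-ary rvs $X_1,\ldots,X_d$, and let a silent eavesdropper observe repetitions of an $r$-ary rv $Z$, where $r\leq2q-3$. The terminals seek a common key, every copy of which is perfect.}

\noindent{\it (i) Pairwise keys}: Divide the samples into $d(d-1)$ equal segments, one for each ordered pair $(i,j)$. On that segment, run the scheme of Model 1 with $i$ in the role of terminal 1 and $j$ in that of terminal 2. This gives $K_{ij}$ at terminal $i$ and its estimate at terminal $j$. Regard all these keys as bit strings, truncated to a common length.

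\noindent{\it (ii) Key construction}: Terminal $i$ draws a fresh uniform string $M_i$ of that length, and publishes $M_i\oplus K_{ij}$ for each $j\neq i$. From this, terminal $j$ forms an estimate $\hat M_i(j)$. Terminal $i$ sets
\[
K_i=M_i\oplus\bigoplus_{j\neq i}\hat M_j(i).
\]

\noindent{\it (iii) Key criteria}: All $d$ copies satisfy (\ref{perfect}).

{\bf Theorem 4}: If $r\leq2q-3$, the following holds generically in the pmf of $(X_1,\ldots,X_d,Z)$. There are $R,\eta>0$ such that, for all large $n$ and every $i$,
\[
\Pr(K_1=\cdots=K_d)>1-2^{-n\eta};
\]
\[
I(K_i\wedge{\bf Z},{\bf F})=0;
\]
\[
H(K_i)=\log|{\cal K}|\geq nR.
\]

\section{Proofs}

\noindent{\bf Proof of Lemma 2}: The event $\{{\bf F}=f,K_1=k_1,K_2=k_2\}$ is the intersection of two events, each determined by the observation and local randomness of one terminal. Its probability given $({\bf x},{\bf y},{\bf z})$ therefore has the form $a_{f,k_1}({\bf x})w_{f,k_2}({\bf y})$, with nonnegative factors. Put $a_f=\sum_{k_1}a_{f,k_1}$ and $w_f=\sum_{k_2}w_{f,k_2}$. Independence of $K_1$ and $({\bf Z},{\bf F})$ means that
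\[
T\big(a_{f,k_1}-P_{K_1}(k_1)a_f,\ w_f\big)=0\quad\mbox{for all }f,k_1.
\]
By hypothesis, for each $f$, either $w_f=0$, or $a_{f,k_1}=P_{K_1}(k_1)a_f$ for all $k_1$. In both cases,
\[
a_{f,k_1}({\bf x})w_{f,k_2}({\bf y})=P_{K_1}(k_1)a_f({\bf x})w_{f,k_2}({\bf y}).
\]
Summing over $f$ and averaging over $({\bf x},{\bf y})$ shows that $K_1$ and $K_2$ are independent. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem 1(a)}: Condition (G) says that a homogeneous polynomial in $P$ does not vanish, namely the product of $\det P_{XY}$ and the Gram determinant of the coefficient vectors of the $D_{s,S}$. The first factor is not identically zero. So it suffices to find one $r\times q$ matrix $A(\beta)$ of real linear forms whose minors $D_{s,S}$ are independent. Deleting rows only deletes minors, so we may take $r=2q-3=2k-1$. We need two facts.

First, identify $\beta$ with the polynomial $\beta(u)=\sum_{j=0}^k\beta_ju^j$, and define the linear forms $\ell_z(\beta)=\beta(z)$ for $0\leq z\leq2k-1$. Write $\ell_S=\prod_{z\in S}\ell_z$.

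{\it Fact 1: The polynomials $\ell_S$, for $k$-element sets $S\subset\{0,\ldots,2k-1\}$, are linearly independent.}

Indeed, given such a set $S'$, the polynomial $\beta(u)=\prod_{z\notin S'}(u-z)$ has degree $k$, and $\ell_S(\beta)\neq0$ exactly when $S=S'$.

Second, for a real function $c$ on the $k$-element subsets of ${\cal Z}=\{1,\ldots,2k-1\}$, define $c^-(S')=\sum_{S\supset S'}c(S)$ on the $(k-1)$-element subsets.

{\it Fact 2} (cf. \cite{Got66}){\it : If $c^-=0$, then $c=0$.}

To see this, define also $c^+(S'')=\sum_{S\subset S''}c(S)$ on the $(k+1)$-element subsets. Expand $\|c^-\|^2$ and $\|c^+\|^2$ in the Euclidean norm. The cross terms are the same in both, and come from the pairs of sets that share $k-1$ elements. Each square $c(S)^2$ occurs $k$ times in the first and $k-1$ times in the second. Hence $\|c^-\|^2=\|c^+\|^2+\|c\|^2$, which proves Fact 2.

Now take, for a real parameter $\varepsilon$,
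\[
A(\beta)_{z,j}=z^j\,(\ell_z+\varepsilon j\ell_0),\quad 1\leq z\leq2k-1,\ 0\leq j\leq k.
\]
For a $k$-element set $S\subset{\cal Z}$, put $\pi_S=\prod_{z\in S}z$ and
\[
F_S(\varepsilon,\lambda)=\det\big[z^j(\ell_z+\lambda+\varepsilon j\ell_0)\big]_{z\in S,\ 0\leq j\leq k-1},
\]
a polynomial in $\varepsilon$, $\lambda$ and $\beta$. Shifting the column index by one gives
\[
D_{0,S}=F_S(\varepsilon,0),\qquad D_{1,S}=\pi_SF_S(\varepsilon,\varepsilon\ell_0).
\]
Further, $F_S(0,\lambda)=v_S\prod_{z\in S}(\ell_z+\lambda)$, where $v_S\neq0$ is a Vandermonde determinant. Therefore, coefficientwise as $\varepsilon\to0$,
\begin{align*}
\frac{D_{0,S}}{v_S}&\ \longrightarrow\ \ell_S,\\
\frac{1}{\varepsilon v_S}\Big(\frac{D_{1,S}}{\pi_S}-D_{0,S}\Big)&\ \longrightarrow\ \ell_0\sum_{z\in S}\ell_{S\setminus\{z\}}.
\end{align*}
A linear combination of these limits, with coefficients $a(S)$ for the first kind and $c(S)$ for the second, equals
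\[
\sum_{|S|=k}a(S)\,\ell_S+\sum_{|S'|=k-1}c^-(S')\,\ell_{S'\cup\{0\}},
\]
where $S,S'\subset{\cal Z}$. If it vanishes, then $a=0$ and $c^-=0$ by Fact 1, and $c=0$ by Fact 2. So the limits are independent. Independence is an open condition, so the left sides are independent for small $\varepsilon\neq0$. They arise from the $D_{s,S}$ by an invertible linear transformation, and hence the $D_{s,S}$ are independent too. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem 1(b)}: We first show that step (i) yields a null pair. Since a determinant is linear in each row,
\[
T(G_s,\beta^{\otimes k})({\bf z})=\det\big[A(\beta)_{z_t,j}\big]_{1\leq t\leq k,\ s\leq j\leq s+k-1}.
\]
This function of ${\bf z}$ is antisymmetric. Its value at the increasing enumeration of $S$ is $D_{s,S}(\beta)$, and these values determine it. By (G), no nonzero linear functional annihilates all the vectors $(D_{s,S}(\beta))_{s,S}$, $\beta\in\RR^{\cal Y}$. These vectors thus span the whole real space of dimension $2\binom rk$. Consequently, {\it every} pair of real antisymmetric functions on ${\cal Z}^k$ equals $(T(G_0,B),T(G_1,B))$ for some real linear combination $B$ of the functions $\beta^{\otimes k}$.

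The functions $T(G_s,1)$ are antisymmetric, as is seen by taking $\beta=(1,\ldots,1)$. We may therefore choose $B$ with
\[
T(G_0,B)=-T(G_1,1),\qquad T(G_1,B)=T(G_0,1),
\]
which is (\ref{rot}). Then $T(G,1\pm\tau B)=(1\pm\ii\tau)T(G,1)$, and by (\ref{mult}) and (\ref{filter}),
\[
T(G^{\otimes m},w)=\big[(1+\ii\tau)^m+(1-\ii\tau)^m\big]\,T(G,1)^{\otimes m}.
\]
The bracket is zero, because $(1+\ii\tau)^m$ has argument $\pi/2$. As $w$ and $P$ are real, $T(g,w)=0$ holds for both the real and the imaginary part $g$ of $G^{\otimes m}$. Also $w>0$, since $\tau|B|<1$.

Again by linearity in the rows,
\[
\phi_{G_0}({\bf y})=\det\big[P_{XY}(j,y_t)\big]_{1\leq t\leq k,\ 0\leq j\leq k-1}.
\]
This is nonzero for some ${\bf y}$, since $P_{XY}$ is nonsingular. It is the real part of $\phi_G$, so $\phi_{G^{\otimes m}}=\phi_G^{\otimes m}\neq0$. Hence $\phi_g\neq0$ for at least one of the two choices of $g$, and $(g,w)$ is a null pair.

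The rest of the proof applies to any null pair of any source. In a single block,
\[
E\big[(-1)^U{\bf 1}\{\mbox{accept},\ {\bf Z}={\bf z}\}\big]=T(g,w)({\bf z})=0.
\]
So, given acceptance, $U$ is uniform and independent of the eavesdropper's observations in that block. Further,
\[
1-2p=E\big[(-1)^{U\oplus V}|\mbox{accept}\big]=\frac1\alpha\sum_{\bf y}w({\bf y})|\phi_g({\bf y})|,
\]
which lies in $(0,\frac12]$. Thus $0<p<\frac12$.

Condition on an acceptance pattern with at least $N$ accepted blocks. The blocks remain independent, and ${\bf U}\oplus{\bf V}$ is i.i.d. Bernoulli($p$). By Lemma 1, $\hat{\bf U}={\bf U}$ except with probability at most $2^{-N\eta'}$. Given ${\bf Z}$ as well, ${\bf U}$ is uniform on $\{0,1\}^N$. Its column in the standard array is then uniform and independent of its row, that is, of its syndrome. Hence $K_1$ is uniform given $({\bf Z},{\bf F})$.

For the other acceptance patterns, $K_1$ is uniform given $({\bf Z},{\bf F})$ by construction. These patterns have exponentially small total probability, by Hoeffding's inequality. Finally, $\log|{\cal K}|\geq NR'$ grows linearly in $n$. \hfill$\blacksquare$

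\medskip
\noindent{\bf Proof of Theorem 2}: (a) Let ${\cal E}_n$ be the set of complex arrays $P$ for which $T(g,w)=0$ for some nonzero complex $g$ on ${\cal X}^n$ and $w$ on ${\cal Y}^n$. These equations are polynomial in $P$, and homogeneous in $g$ and in $w$. The projection of a Zariski closed set along a projective variety is Zariski closed \cite[Ch.~I, Sec.~5.2]{Sha94}. Hence ${\cal E}_n$ is Zariski closed. It is also invariant under scaling.

Label the letters by $0,1,2,\ldots$ and consider the array $P(x,y,z)={\bf 1}\{z=x+y\}$. Every sum $x+y$ is a letter of ${\cal Z}$, since $r\geq2q-1$. If $g$ and $w$ are read as the coefficients of two polynomials in $n$ variables, then $T(g,w)$ lists the coefficients of their product. A product of nonzero polynomials is nonzero, so this array lies outside ${\cal E}_n$.

Thus ${\cal E}_n$ lies in the zero set of a nonzero homogeneous polynomial, and meets the simplex in a null set. So does $\bigcup_n{\cal E}_n$. Outside this union, Lemma 2 applies for all $n$. A perfect $K_1$ then agrees with $K_2$ with probability $1/|{\cal K}|$, and so $C_0=0$.

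(b) Take bases $f_0,\ldots,f_{q-1}$ of $\RR^{\cal X}$ and $e_0,\ldots,e_{q-1}$ of $\RR^{\cal Y}$, where $f_0$ and $e_0$ are the constant 1 and the other functions sum to zero. For the uniform pmf, $T(f_0,e_0)$ is the uniform vector on ${\cal Z}$ and every other $T(f_i,e_j)$ is zero. Replace the $2q-3$ vectors
\[
T(f_i,e_0),\ i\geq2,\qquad T(f_1,e_j),\ j\geq1,
\]
by small vectors that complete $T(f_0,e_0)$ to a basis of $\RR^{2q-2}$, with the entries of $T(f_1,e_1)$ having a nonzero sum. This defines a strictly positive pmf.

For this pmf, $T(f_1,1)=0$ and $E[f_1(X)e_1(Y)]\neq0$, so $(f_1,1)$ is a null pair. The derivative of $(g,w)\mapsto T(g,w)$ at $(f_1,1)$ is onto $\RR^{2q-2}$, since its image contains the basis just chosen. By the implicit function theorem, every nearby source has a nearby solution of $T(g,w)=0$, and this is again a null pair. Steps (ii) and (iii) of Model 1 then give $C_0>0$.

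(c) For $q=2$, this follows from Theorem 3(c), proved independently below. Let $q=3$ and $r=4$, and let $A_y$ be the $4\times3$ matrix with entries $(A_y)_{z,x}=P(x,y,z)$, $y=0,1,2$. Suppose that, for some $3\times4$ matrix $\Lambda$, every $\Lambda A_y$ is symmetric and positive definite. Then, for real $g\neq0$ and nonnegative $w\neq0$,
\[
g^t\Lambda^{\otimes n}T(g,w)=\sum_{\bf y}w({\bf y})\,g^t\Big(\bigotimes_{l=1}^n\Lambda A_{y_l}\Big)g>0,
\]
and Lemma 2 gives $C_0=0$. We find an open set of such sources. Let
\[
S_0=\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad
S_1=\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\\0&0&1\end{pmatrix},
\]
and $S_2=S_0\,{\rm diag}(1,2,3)$. Write $\Lambda=(\Lambda'\,|\,u)$ with $\Lambda'$ square. The matrices $\Lambda S_0$ and $\Lambda S_2$ are both symmetric iff $\Lambda'$ is diagonal. In that case, $\Lambda S_1$ is symmetric iff $\Lambda'_{11}=\Lambda'_{22}$ and $u_1=u_2=0$. The solutions therefore form a space of dimension 3.

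Let $\Gamma$ be an invertible $4\times4$ matrix with positive entries. Put $A_0=\Gamma S_0$ and $A_y=\Gamma(S_0+\varepsilon S_y)$ for $y=1,2$. For small $\varepsilon>0$, after scaling $\Gamma$, this is a strictly positive pmf. The matrix $\Lambda_0=(I\,|\,0)\Gamma^{-1}$ makes every $\Lambda_0A_y$ symmetric and positive definite. The linear map
\[
\Lambda\mapsto\big(\Lambda A_y-(\Lambda A_y)^t\big)_{y=0,1,2}
\]
goes from a space of dimension 12 to the space of triples of skew-symmetric matrices, of dimension 9. By the computation above, its kernel has dimension 3, so it is onto. Hence it stays onto for nearby sources, and its kernel varies continuously. Every nearby source thus has a kernel element near $\Lambda_0$, for which positive definiteness persists. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem 3}: We use two known bounds. For any finite source, $C_W\geq H(X|Z)-H(X|Y)$ \cite{Mau93,AhlCsi93}. If $J$ is the output of any channel with input $Z$, then $C_W\leq I(X\wedge Y|J)$ \cite{AhlCsi93,MauWol99}.

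(a) Suppose that (\ref{recip}) fails, and run the scheme of Model 3. In one block,
\begin{multline*}
\Pr(U=V=0|{\bf Z})-\Pr(U=V=1|{\bf Z})\\
=\tfrac12E[g({\bf X})-h({\bf Y})|{\bf Z}]=0.
\end{multline*}
So, given $U=V$, the bit $U$ is uniform and independent of ${\bf Z}$. Also,
\[
p=\Pr(U\neq V)=\tfrac12(1+E[gh])<\tfrac12.
\]
A group is accepted iff its $L$ pairs of bits all agree or all disagree. This has probability $\alpha=(1-p)^L+p^L$. Given acceptance, they disagree with probability $\delta=p^L/\alpha$, which tends to zero as $L$ grows. Given that they all agree, $(U_1,\ldots,U_L)$ is uniform and independent of the eavesdropper's observations. Then $U_1$ is uniform and independent of these observations and the announcements together.

Let $(X',Y')=(U_1,V_1)$ on acceptance, and let both be an erasure symbol otherwise. Let $Z'$ be the eavesdropper's whole view of the group. Then $H(X'|Z')\geq\alpha(1-\delta)$, and $H(X'|Y')\leq\alpha h_b(\delta)$ by Fano's inequality. Applying the lower bound to the source $(X',Y',Z')$ gives
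\[
C_W\geq\frac{\alpha}{mL}\big[1-\delta-h_b(\delta)\big],
\]
which is positive for large $L$.

(b) For any real array $P$, the matched pairs form the kernel of the $r\times(q_1+q_2)$ matrix $\Phi(P)$ of the map $(g,h)\mapsto T(g,1)-T(1,h)$. Identity (\ref{recip}) says that the bilinear form
\[
\omega_P\big((g_1,h_1),(g_2,h_2)\big)=\sum_z\big[T(g_1,h_2)-T(g_2,h_1)\big](z)
\]
vanishes on this kernel.

Take bases $f_0,\ldots,f_{q_1-1}$ and $e_0,\ldots,e_{q_2-1}$ with $f_0=1$ and $e_0=1$, and define an array $P^*$ as follows. Put $T(f_1,e_0)=T(f_0,e_1)=0$, and let the entries of $T(f_1,e_1)$ sum to 1. Let the $q_1+q_2-3\geq r$ vectors
\[
T(f_0,e_0),\quad T(f_i,e_0),\ i\geq2,\quad T(f_0,e_j),\ j\geq2,
\]
span $\RR^r$. Choose the others arbitrarily. Then $\Phi(P^*)$ has rank $r$. Its kernel contains $(f_1,0)$ and $(0,e_1)$, and $\omega_{P^*}$ takes the value 1 on these two pairs.

Fix a set ${\cal J}$ of $r$ independent columns of $\Phi(P^*)$. For $j\notin{\cal J}$, let $\kappa_j(P)$ be the vector of signed $r\times r$ minors of the columns ${\cal J}\cup\{j\}$ of $\Phi(P)$, with zeros in the other positions. By Cramer's rule, $\kappa_j(P)$ lies in the kernel of $\Phi(P)$ for every $P$. At $P^*$, these vectors form a basis of the kernel. Hence, for some $j$ and $j'$, the homogeneous polynomial $\omega_P(\kappa_j(P),\kappa_{j'}(P))$ is nonzero at $P^*$. Every pmf outside its zero set violates (\ref{recip}), and part (a) applies.

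(c) Let $\rho=(q_1-1)(q_2-1)+1$. It suffices to treat $r=\rho$: an eavesdropper with more letters can merge some of them, and merging is a continuous map onto the smaller simplex. Consider the arrays
\begin{equation}\label{param}
P(x,y,z)=\sum_{j=1}^\rho u_j(x)v_j(y)\Theta(j,z),
\end{equation}
with $\Theta$ a $\rho\times\rho$ matrix. Let ${\cal U}$ be the span of the products $u_j\otimes v_j$, and let ${\cal T}_j=u_j\otimes\RR^{\cal Y}+\RR^{\cal X}\otimes v_j$. The space ${\cal T}_j$ has a complement spanned by $\rho-1$ products. So, for each $j$, the equality ${\cal T}_j+{\cal U}=\RR^{{\cal X}\times{\cal Y}}$ holds outside a proper algebraic set of choices of the vectors.

Choose strictly positive $u_j,v_j$ for which all $\rho$ equalities hold and $\sum_ju_j\otimes v_j$ is a pmf. Let $\Theta^{-1}$ be a strictly positive stochastic matrix close to the identity. Then (\ref{param}) is a strictly positive pmf. At this point, the derivative of (\ref{param}) with respect to all the parameters has image $\sum_j({\cal T}_j+{\cal U})\otimes\Theta(j,\cdot)$, which is the whole space.

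Hence every nearby pmf has the form (\ref{param}) with nearby parameters. For these, the entries of $\Theta^{-1}$ and the row sums $\lambda_j=\sum_z\Theta(j,z)$ are still positive. Then $\Pr(J=j|Z=z)=\Theta^{-1}(z,j)\lambda_j$ defines a channel, and $P_{XYJ}(x,y,j)=\lambda_ju_j(x)v_j(y)$. Thus $I(X\wedge Y|J)=0$, and $C_W=0$. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem 4}: Passing to the marginal of $(X_i,X_j,Z)$ is a surjective linear map on arrays. By Theorem 1(a), it follows that generically all these marginals satisfy (G). Theorem 1(b) and the union bound then give the claims on rate and agreement.

Let ${\cal G}_i$ consist of $M_i$ and of all the samples and local randomness used in the segments $(i,j)$, $j\neq i$. The collections ${\cal G}_1,\ldots,{\cal G}_d$ are independent. Let $W_i$ be the eavesdropper's view of these segments, including the strings $M_i\oplus K_{ij}$. By Theorem 1(b), given the view preceding these strings, the pads $K_{ij}$, $j\neq i$, are uniform and independent of each other and of $M_i$. So $M_i$ is independent of $W_i$, and hence of $(W_i,\{{\cal G}_j\}_{j\neq i})$.

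Apart from unused samples, which are independent of everything else, the latter collection determines $({\bf Z},{\bf F})$. It also determines $\hat M_j(i)$ for all $j\neq i$. Since $M_i$ is uniform, $K_i$ is uniform and independent of $({\bf Z},{\bf F})$. \hfill$\blacksquare$

\end{document}
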